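\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathscr M}
\newcommand{\N}{\mathscr N}

\title{\sc Necessity of the continuous inclusion property for convex-valued correspondences in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
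Many existence theorems for discontinuous economies rest on the continuous inclusion property of He and Yannelis. We prove a converse. Let $\Psi$ be a convex-valued correspondence from a compact convex subset of a Banach space into a compact convex subset of $\R^d$. Its values need not be closed, and no measurability is assumed. If $\Psi$ lacks the property at some point, then $d+1$ agents who all react according to $\Psi$ can be linked by smooth and arbitrarily weak externalities so that no equilibrium exists. The number $d+1$ cannot be lowered. For actions in $\R^d$, we deduce a necessary and sufficient condition on a type of agent for equilibrium to exist in all atomless abstract economies in which agents of that type interact through finitely many group averages. Parallel results hold for quasi-concave games and Bayesian games. For infinite-dimensional actions the converse fails, and we find the exact condition when the values are closed and the domain is finite-dimensional.
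\end{abstract}

\noindent{\bf Keywords:} continuous inclusion property; discontinuous correspondence; fixed point; selection; large abstract economy; maximal domain.

\section{Introduction}

Ties, fixed costs and thresholds make payoffs discontinuous in many economic models. Since Dasgupta-Maskin \cite{DM} and Reny \cite{Reny}, a large literature has asked how much continuity the existence of an equilibrium requires. Its hypotheses are of two kinds. Some, such as better-reply security and its extensions \cite{Reny,BM}, restrict the game as a whole. Others restrict each agent separately. The second kind is convenient in general equilibrium theory, because it is checked once for a type of agent and remains valid in whatever economy that agent is placed.

\medskip
A leading hypothesis of the second kind is the continuous inclusion property of He-Yannelis \cite{HY16,HY17}. It allows a correspondence to be discontinuous, provided that near each point it includes a nonempty-valued correspondence whose convex hull has a closed graph. Bhowmik-Yannelis \cite{BY} introduced a two-variable, lower-semicontinuous variant and applied it to large abstract economies, random games and Bayesian games. These results give sufficient conditions, and they raise the question of whether the property can be weakened further. One might expect so, since Tarski \cite{Tarski}, Stallings \cite{Stallings} and Herings et al.\ \cite{HLTY} obtain fixed points for discontinuous maps that do not have it.

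\medskip
No continuity hypothesis is necessary for one given game to have an equilibrium, so the question has to be posed for an agent. Let $\Psi(z)\subseteq Y$ be the set of actions that the agent is willing to take in the environment $z\in Z$. Take $n$ copies of the agent, and let the environment of the $i$-th copy be a continuous function $g_i$ of the action profile. An equilibrium of this \emph{replica} is a solution of
\[
y_i\in\Psi\bigl(g_i(y_1,\dots,y_n)\bigr),\qquad i=1,\dots,n.
\]
An agent-by-agent hypothesis that guarantees existence under arbitrary continuous externalities must at least guarantee a solution of these systems.

\medskip
This paper shows that the continuous inclusion property is exactly what that requires. Suppose that $Z$ is a compact convex subset of a Banach space, $Y\subseteq\R^d$ is compact and convex, and $\Psi$ is convex-valued. Then every replica with $d+1$ agents has an equilibrium if and only if $\Psi$ has the property at every point (Theorem \ref{thm:main}). Only the necessity is new. With $d$ agents it is false (Theorem \ref{thm:sharp}). It is also false for infinite-dimensional $Y$, where a strictly weaker condition is exact if $\Psi$ has closed convex values and $Z$ is finite-dimensional (Theorem \ref{thm:infinite}).

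\medskip
We apply the finite-dimensional result to atomless abstract economies with group externalities, in which preferences may be non-ordered and non-convex, and to quasi-concave games with complete or asymmetric information. In particular, a quasi-concave player has an equilibrium in all his replicas only if there is a continuous concave payoff all of whose best replies are best replies for him. Conditions on the game as a whole, such as Reny's, are not subject to this restriction.

\medskip
The statement is a maximal domain theorem in the spirit of Gul-Stacchetti \cite{GS}. It differs from characterizations of existence in a single game, such as that of Tian \cite{Tian}. The main step of the proof is a criterion for a set with convex sections to contain a compact set with full projection. For general sets this problem belongs to the theory of tri-quotient and compact-covering maps (Michael \cite{Michael77}, Debs-Saint Raymond \cite{DSR}). Our criterion is an iteration whose length is bounded by the dimension, like Brown's \cite{Brown} criterion for continuous selections. For closed intervals it is close to an insertion theorem of Kubiak \cite{Kubiak}. Other borrowed ideas are credited where they are used.

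\section{Preliminaries}

{\bf 2.1 Notations and conventions:}
\begin{itemize}
\item $2^A$ is the set of all subsets of $A$, and $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$.
\item $\cl A$, $\inte A$ and $\con A$ are the closure, interior and convex hull of $A$.
\item $\dist(x,A)$ is the distance from $x$ to $A$, with $\dist(x,\emptyset)=\infty$.
\item $\|f\|_r$ is the largest supremum norm of a partial derivative of $f$ of order at most $r$, including $f$ itself.
\item Throughout, $Z$ and $Y$ are nonempty compact convex subsets of Banach spaces, $\Psi:Z\to2^Y$ has convex, possibly empty, values, and $d\ge1$.
\end{itemize}

\noindent
{\bf 2.2 Definitions:} A correspondence $\Psi$ \emph{includes} $F$ if $F(z)\subseteq\Psi(z)$ on the domain of $F$. A \emph{Kakutani correspondence} has a closed graph and nonempty convex values. If $F$ has a closed graph and takes values in a compact set, then $\{z:F(z)\subseteq V\}$ is open for every open $V$. If that compact set lies in $\R^d$, then $\con F$ also has a closed graph, by Carath\'eodory's theorem.

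\medskip
For a compact metric space $B$, let $\mathscr K_0(B)$ be the space of nonempty compact subsets of $B$ with the Hausdorff metric. It is compact. The sets that meet a given open set form an open subset of it, and so do the sets that miss a given compact set. We write $\mathscr K$ for the space of compact \emph{convex} subsets of $Y$, with $\emptyset$ added as an isolated point. It is also compact and metrizable. For these facts and the fixed point theorems of Kakutani and Schauder, see Aliprantis-Border \cite{AB}. We also use two classical theorems.

\medskip\noindent
{\bf Radon's Theorem:} For any $y_1,\dots,y_{d+2}\in\R^d$, the $d+2$ sets $\con\{y_b:b\ne a\}$ have a common point.

\medskip\noindent
{\bf Helly's Theorem:} A family of compact convex subsets of $\R^d$ has a common point if any $d+1$ or fewer of its members do.

\section{Continuous inclusion property}

The following definition and theorem are due to He-Yannelis \cite{HY17}. For the selection form of the theorem see also Khan-Uyanik \cite{KU}.

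\begin{definition}\label{def:cip}
$\Psi$ has the \emph{continuous inclusion property at} $z\in Z$ if there are an open neighbourhood $O$ of $z$ and a nonempty-valued correspondence $F:O\to2^Y$ included in $\Psi$ such that $\con F$ has a closed graph in $O\times Y$.
\end{definition}

\begin{theorem}\label{thm:HY}
$\Psi$ has the continuous inclusion property at every point if and only if it includes a Kakutani correspondence defined on $Z$.
\end{theorem}

Indeed, finitely many local inclusions $F_k$ and a subordinate partition of unity $\lambda_k$ give the Kakutani correspondence $\sum_k\lambda_k\con F_k$. The converse is immediate.

\begin{remark}
Bhowmik-Yannelis \cite{BY} require $\con F$ to be lower-semicontinuous instead. For $Y\subseteq\R^d$ this gives a local continuous selection by Michael \cite[Theorem 3.1$'''$]{Michael56}, so it implies Definition \ref{def:cip}. It is strictly stronger: the subdifferential of $|z|$ on $[-1,1]$ is a Kakutani correspondence with no continuous selection near $0$. Our necessity results concern Definition \ref{def:cip}.
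\end{remark}

\begin{definition}
An \emph{$n$-replica} of $\Psi$ is a continuous map $g=(g_1,\dots,g_n):Y^n\to Z^n$. An \emph{equilibrium} of $g$ is a point $y\in Y^n$ with $y_i\in\Psi(g_i(y))$ for all $i$. When $Y\subseteq\R^d$, the replica is \emph{smooth} if it is the restriction of a $C^\infty$ map on $(\R^d)^n$.
\end{definition}

The next example shows why one agent is not enough, and contains the idea of Lemma \ref{lem:replica}.

\begin{example}\label{ex:sin}
Let $Z=[0,1]$, $Y=[-1,1]$, $\Psi(0)=\{0\}$ and $\Psi(z)=\{\sin(1/z)\}$ for $z>0$. The graph of $\Psi$ is connected, so $z-g(y)$ vanishes somewhere on it for every continuous $g:Y\to Z$. Thus every $1$-replica has an equilibrium.

Call $z>0$ a peak if $\sin(1/z)=1$. Choose continuous paths $\gamma_1,\gamma_2:[0,2]\to Z$ with $\gamma_1(0)=\gamma_2(0)=0$ that take turns in moving from one peak to the next. Then for every $s>0$ at least one of $\gamma_1(s),\gamma_2(s)$ is a peak. Put $g_i(y)=\gamma_i(1-\max\{y_1,y_2\})$. In an equilibrium, $\max\{y_1,y_2\}=1$ would imply $y_1=y_2=0$, while $\max\{y_1,y_2\}<1$ would imply that some $y_i$ equals $1$. So this $2$-replica has no equilibrium.
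\end{example}

The following families record the limits of the values of $\Psi$, the limits of their intersections with further values, and so on.

\begin{definition}
The \emph{limit families} of $\Psi$ are the compact subsets of $Z\times\mathscr K$ given by $\M_0=Z\times\{Y\}$ and
\[
\M_{k+1}=\cl\bigl\{\bigl(z,\cl(L\cap\Psi(z))\bigr):(z,L)\in\M_k\bigr\}.
\]
We call $\M_k$ \emph{proper} if it contains no pair of the form $(z,\emptyset)$.
\end{definition}

\begin{remark}\label{rem:down}
If $(z,L)\in\M_j$ and $j\le k$, then $(z,L')\in\M_k$ for some $L'\subseteq L$. In particular, $\M_j$ is proper whenever $\M_k$ is. In Example \ref{ex:sin}, $(0,\{1\})\in\M_1$ and $(0,\emptyset)\in\M_2$.
\end{remark}

\section{The main lemmata}

The first lemma turns an improper limit family into a replica without equilibrium. The second shows that in $\R^d$ only $\M_{d+1}$ has to be examined. The third and fourth build a Kakutani correspondence from proper limit families. The last lemma is used only for Theorems \ref{thm:sharp} and \ref{thm:infinite}.

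\begin{lemma}\label{lem:replica}
Let $n\ge2$ and suppose that $\M_n$ is not proper. Then some $n$-replica $g$ has no equilibrium. If $Y\subseteq\R^d$, there is $z_0\in Z$ such that, for any $r\ge 0$ and $\varepsilon>0$, the replica can be chosen smooth with $\|g_i-z_0\|_r<\varepsilon$ for all $i$.
\end{lemma}

\begin{proof}
We treat $Y\subseteq\R^d$. For general $Y$, take the cut-off functions below to be merely continuous on $Y^n$ and use only supremum norms.

The definition of $\M_{k+1}$ gives the following fact.
\begin{itemize}
\item[$(*)$] If $(z,L)\in\M_{k+1}$ and $H\subseteq Y$ is compact and disjoint from $L$, then there is $(z',L')\in\M_k$, with $z'$ as close to $z$ as we wish, such that $H\cap L'\cap\Psi(z')=\emptyset$.
\end{itemize}
Taking $L=\emptyset$ and $H=Y$, we find $(z_0,L_0)\in\M_{n-1}$ with $L_0\cap\Psi(z_0)=\emptyset$.

As in Kolmogorov's superposition theorem \cite{Kolmogorov}, we use staggered families of intervals. For $i\in[n]$ and $j=0,1,2,\dots$, let
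\[
R_{i,j}=[(j-1)n+i+1,\ jn+i].
\]
The gaps of the $i$-th family are the intervals $(jn+i,jn+i+1)$. Hence each real number $\tau\ge1$ lies outside $\bigcup_jR_{i,j}$ for at most one $i$.

\medskip
{\bf Step 1.} {\it Construction of cells.} Let $v$ range over the sequences of nonnegative integers of length $|v|\le n-1$, and number these sequences by distinct positive integers $\nu(v)$. For each $i$ and $v$ we define a compact set $C_{i,v}\subseteq Y^n$, a smooth function $\chi_{i,v}$ with values in $[0,1]$, and a pair $(z_{i,v},L_{i,v})\in\M_{n-1-|v|}$ such that
\begin{equation}\label{eq:cell}
y_i\notin L_{i,v}\cap\Psi(z_{i,v})\quad\text{for all }y\in C_{i,v}.
\end{equation}
For the empty sequence take the set $Y^n$, the function $1$ and the pair $(z_0,L_0)$. Put $E_0=\emptyset$.

Let $1\le l\le n$, and suppose that the construction is done for $|v|\le l-1$. Define
\begin{align*}
E_l&=E_{l-1}\cup\bigcup_{i\in[n],\ |v|=l-1}\{y\in C_{i,v}:y_i\in L_{i,v}\},\\
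\tau_l(y)&=\max\{1,1/\dist(y,E_l)\}\in[1,\infty],\qquad y\in(\R^d)^n.
\end{align*}
The function $\tau_l$ is continuous. If $l=n$ we stop. Otherwise, choose smooth compactly supported functions $\theta_{l,i,j}$ with values in $[0,1]$ that equal $1$ on the compact set $Y^n\cap\tau_l^{-1}(R_{i,j})$ and vanish unless $\dist(\tau_l(y),R_{i,j})<1/2$. These functions vanish on $E_l$. For fixed $l$ and $i$, at most one of them is nonzero at any point. For $|v|=l-1$, let $vj$ be $v$ followed by $j$, and put
\[
C_{i,vj}=C_{i,v}\cap\tau_l^{-1}(R_{i,j}),\qquad \chi_{i,vj}=\chi_{i,v}\,\theta_{l,i,j}.
\]
Since $C_{i,vj}$ misses $E_l$, the compact set $\{y_i:y\in C_{i,vj}\}$ misses $L_{i,v}$. By $(*)$ we can choose $(z_{i,vj},L_{i,vj})\in\M_{n-1-l}$ so that (\ref{eq:cell}) holds for $vj$ and
\begin{equation}\label{eq:small}
\|\chi_{i,vj}\|_{r+\nu(vj)}\,\|z_{i,vj}-z_{i,v}\|<2^{-\nu(vj)}\varepsilon.
\end{equation}

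\medskip
{\bf Step 2.} {\it Each $E_l$ is closed, and $E_n=Y^n$.} Suppose that $E_0,\dots,E_{l-1}$ are closed, and consider a convergent sequence in $E_l\setminus E_{l-1}$. Each term belongs to a set of the displayed union, with some label $(i,v)$. If one label occurs infinitely often, the limit lies in the corresponding compact set. Otherwise, for some $p\le l-1$, the $p$-th entry of $v$ tends to infinity along a subsequence. Then $\tau_p$ tends to infinity along it, and the limit lies in $E_p$. So $E_l$ is closed.

Now let $y\in Y^n\setminus E_{n-1}$. The $n-1$ numbers $\tau_1(y),\dots,\tau_{n-1}(y)$ are finite, and each falls in a gap for at most one $i$. Hence for some $i\in[n]$ none of them falls in a gap, so $y\in C_{i,v}$ for some $v$ of length $n-1$. As $(z_{i,v},L_{i,v})\in\M_0$, we have $L_{i,v}=Y$, and therefore $y\in E_n$.

\medskip
{\bf Step 3.} {\it The replica.} Define
\[
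g_i(y)=z_0+\sum_{|v|\le n-2}\ \sum_{j\ge0}\chi_{i,vj}(y)\,(z_{i,vj}-z_{i,v}).
\]
By (\ref{eq:small}), the series converges uniformly with all its derivatives, and $\|g_i-z_0\|_r<\varepsilon$. At a given $y$, the sequences $v$ with $\chi_{i,v}(y)\ne0$ are the initial segments of a single sequence, and $\chi_{i,v}(y)$ is nonincreasing along them. So $g_i(y)$ is a convex combination of the corresponding points $z_{i,v}$ and lies in $Z$.

Let $y\in Y^n$, and let $l$ be least with $y\in E_l$. There are $i$ and $v$ with $|v|=l-1$, $y\in C_{i,v}$ and $y_i\in L_{i,v}$. We have $\chi_{i,v'}(y)=1$ for every initial segment $v'$ of $v$, including $v$. All other $\chi_{i,v'}(y)$ vanish; for $|v'|\ge l$ this is because $y\in E_l$. Thus $g_i(y)=z_{i,v}$, and (\ref{eq:cell}) gives $y_i\notin\Psi(g_i(y))$. Hence $y$ is not an equilibrium.
\end{proof}

The next proof adapts Radon's derivation of Helly's theorem.

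\begin{lemma}\label{lem:helly}
Let $Y\subseteq\R^d$. If $\M_{d+1}$ is proper, then every $\M_k$ is proper.
\end{lemma}

\begin{proof}
We define compact sets $\mathscr S_k$ of tuples $(z,(L^I)_{I\subseteq[k]})$ with $z\in Z$ and $L^I\in\mathscr K$. Let $\mathscr S_0=\M_0$. Extend each tuple in $\mathscr S_k$ by setting
\[
L^{I\cup\{k+1\}}=\cl(L^I\cap\Psi(z)),\qquad I\subseteq[k],
\]
and let $\mathscr S_{k+1}$ be the closure of the set of extended tuples. By induction, every tuple in $\mathscr S_k$ satisfies $(z,L^I)\in\M_{|I|}$ for all $I$. By induction and compactness, every element of $\M_k$ equals $(z,L^{[k]})$ for some tuple in $\mathscr S_k$. We claim that every tuple in $\mathscr S_k$ has the following property.
\begin{itemize}
\item[(R)] Let $I_1,\dots,I_{d+2}\subseteq[k]$, and let $y_a\in L^{I_a}$ for each $a$. Let $J$ consist of the elements of $[k]$ that are missing from at most one $I_a$. Then $L^J$ meets $\bigcap_a\con\{y_b:b\ne a\}$.
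\end{itemize}
For $k=0$ this is Radon's theorem. Property (R) passes to limits of tuples: approximate each $y_a$ by points of the approximating sets, apply (R), and take a convergent subsequence. So it suffices to show that (R) survives the extension from $k$ to $k+1$.

Given $I_a\subseteq[k+1]$, put $I_a'=I_a\cap[k]$, so that $y_a\in L^{I_a'}$. If $k+1\notin J$, apply (R) to the sets $I'_a$. If $k+1\in J$, then all the $y_a$ but at most one are limits of points of $L^{I_a'}\cap\Psi(z)$. Apply (R) to these approximating points, keeping the exceptional point unchanged. The resulting point of $L^{J\cap[k]}$ lies in the convex hull of $d+1$ points of $\Psi(z)$, and hence in $\Psi(z)$. A limit of such points has the property required in (R). This proves the claim.

Finally, we show by induction on $|J|$ that $L^J\ne\emptyset$. For $|J|\le d+1$ this follows from the hypothesis and Remark \ref{rem:down}. Otherwise choose distinct $j_1,\dots,j_{d+2}\in J$ and apply (R) with $I_a=J\setminus\{j_a\}$. Taking $J=[k]$ proves the lemma.
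\end{proof}

Proper limit families allow us to make local choices one after another, each depending on the earlier ones. The next lemma removes that dependence, at the price of controlling only $q$ choices at a time. The ordering in its proof is that of the moving-knife procedure of Dubins-Spanier \cite{DS}.

\begin{lemma}\label{lem:knife}
Let $\Xi$ be a metric space, $B$ a compact metric space, $C:\Xi\to2^B$ any correspondence, and $\N_0,\dots,\N_q$ closed subsets of $\Xi\times\mathscr K_0(B)$. Suppose that for each $k<q$ and $(\xi,L)\in\N_k$ there is $L'$ with
\begin{equation}\label{eq:hyp}
(\xi,L')\in\N_{k+1}\quad\text{and}\quad L'\subseteq\cl(L\cap C(\xi)).
\end{equation}
Then to every pair $a=(\xi,G)$, where $\xi\in\Xi$ and $G\supseteq C(\xi)$ is open in $B$, one can assign an open neighbourhood $O(a)$ of $\xi$ and a compact, possibly empty, set $F(a)\subseteq G$ such that
\[
L\cap F(a_1)\cap\dots\cap F(a_q)\ne\emptyset
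\]
whenever $(\eta,L)\in\N_0$ and $\eta\in O(a_1)\cap\dots\cap O(a_q)$. The pairs $a_1,\dots,a_q$ need not be distinct.
\end{lemma}

\begin{proof}
Fix a countable base of $B$, and let $V_1,V_2,\dots$ list all finite unions of basic sets, including $\emptyset$. For a finite set $I$ of indices put $V_I=\bigcap_{i\in I}V_i$, with $V_\emptyset=B$, and let
\[
W(k,I)=\{\xi\in\Xi:L\cap V_I\ne\emptyset\text{ whenever }(\xi,L)\in\N_k\}.
\]
The complement of $W(k,I)$ is the projection of a closed set along the compact factor $\mathscr K_0(B)$. So $W(k,I)$ is open. Also $W(q,\emptyset)=\Xi$.

\medskip
{\bf Step 1.} {\it For each pair $a=(\xi,G)$ and each integer $m\ge1$ there is an index $i$ with $\cl V_i\subseteq G$ such that}
\begin{equation}\label{eq:move}
\xi\in W(k+1,I)\ \Longrightarrow\ \xi\in W(k,I\cup\{i\})\qquad\text{for all }k<q,\ I\subseteq[m].
\end{equation}
Let $\xi\in W(k+1,I)$ and $(\xi,L)\in\N_k$. The set $L'$ in (\ref{eq:hyp}) meets the open set $V_I$, so $L\cap C(\xi)$ meets $V_I$. Hence $L$ meets $V_I\cap V$ for some basic set $V$ with $\cl V\subseteq G$. This condition on $L$ is open, and $\{L:(\xi,L)\in\N_k\}$ is compact. So finitely many sets $V$ serve for all $L$. There are finitely many pairs $(k,I)$, and we let $V_i$ be the union of all the basic sets obtained.

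\medskip
{\bf Step 2.} {\it Definition of $O(a)$ and $F(a)$.} Put $m_0(a)=1$. For $j=1,\dots,q$, let $i_j(a)$ be given by Step 1 with $m=m_{j-1}(a)$. Then choose an integer $m_j(a)\ge\max\{m_{j-1}(a),i_j(a)\}$ so large that the open ball of radius $2/m_j(a)$ about $\xi$ lies in each of the finitely many sets
\[
W(k,I),\qquad k\le q,\quad I\subseteq[m_{j-1}(a)]\cup\{i_j(a)\},
\]
that contain $\xi$. Let $O(a)$ be the open ball of radius $1/m_q(a)$ about $\xi$, and let
\[
F(a)=\bigcup_{j=1}^q\cl V_{i_j(a)}.
\]

\medskip
{\bf Step 3.} {\it The intersection property.} Let $(\eta,L)\in\N_0$ and $\eta\in\bigcap_pO(a_p)$. Reorder the pairs so that $a_1$ minimizes $m_1$, then $a_2$ minimizes $m_2$ among the remaining pairs, and so on. Thus
\begin{equation}\label{eq:order}
m_j(a_j)\le m_j(a_p)\qquad\text{for }j\le p.
\end{equation}
Write $a_j=(\xi_j,G_j)$ and $I_j=\{i_1(a_1),\dots,i_j(a_j)\}$, with $I_0=\emptyset$. We prove by induction on $j$ that
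\begin{equation}\label{eq:ind}
\eta,\ \xi_{j+1},\dots,\xi_q\in W(q-j,I_j).
\end{equation}
This is clear for $j=0$. Suppose that it holds for $j-1$. For $p<j$, (\ref{eq:order}) gives
\[
i_p(a_p)\le m_p(a_p)\le m_p(a_j)\le m_{j-1}(a_j),
\]
so $I_{j-1}\subseteq[m_{j-1}(a_j)]$. Since $\xi_j\in W(q-j+1,I_{j-1})$, (\ref{eq:move}) yields $\xi_j\in W(q-j,I_j)$. By Step 2, this set contains the ball of radius $2/m_j(a_j)$ about $\xi_j$. For $p\ge j$, the distance from $\xi_p$ to $\eta$ is less than $1/m_q(a_p)\le1/m_j(a_j)$. So the ball contains $\eta$ and all these $\xi_p$, which proves (\ref{eq:ind}).

For $j=q$ we obtain $\eta\in W(0,I_q)$. Hence $L$ meets $V_{I_q}$, which is contained in every $F(a_p)$.
\end{proof}

Since the values of $\Psi$ need not be closed, we apply the preceding lemma one dimension at a time.

\begin{lemma}\label{lem:selection}
Let $Y\subseteq\R^d$. If every $\M_k$ is proper, then $\Psi$ includes a Kakutani correspondence defined on $Z$.
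\end{lemma}

\begin{proof}
We prove the following statement by induction on $e=0,\dots,d$.
\begin{itemize}
\item[$(S_e)$] For every $k$, $\Psi$ includes a correspondence $K$ on $Z$ with closed graph and convex, possibly empty, values such that $K(z)\cap L\ne\emptyset$ whenever $(z,L)\in\M_k$ and $\dim L\le e$.
\end{itemize}
The lemma is the case $e=d$, $k=0$. By Remark \ref{rem:down}, a correspondence that works for $k$ also works for all smaller indices.

For $e=0$, let $K(z)=\con\{y:(z,\{y\})\in\M_k\}$. Its graph is closed. It is included in $\Psi$ because $\M_{k+1}$ is proper and $\Psi$ is convex-valued.

Let $e\ge1$, fix $k$, and put $q=2e+2$. Let $K'$ be given by $(S_{e-1})$ for the index $k+q$.

\medskip
{\bf Step 1.} {\it Passing to $e$-dimensional sections.} Let $\mathscr A$ be the compact space of affine isometric embeddings $\iota:\R^e\to\R^d$ with $\iota(0)\in Y$. Let $B\subseteq\R^e$ be a closed ball containing all the sets $\iota^{-1}(Y)$, and put $\Xi=Z\times\mathscr A$. For $\xi=(z,\iota)$ define
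\[
\Phi(\xi)=\iota^{-1}(\Psi(z)),\qquad Q(\xi)=\iota^{-1}(K'(z)),\qquad C(\xi)=Q(\xi)\cup\inte\Phi(\xi),
\]
where the interior is taken in $\R^e$. Then $\Phi(\xi)$ is convex and $Q(\xi)$ is a compact convex subset of it. For $0\le j\le q$, let $\N_j$ consist of the pairs $(\xi,L)\in\Xi\times\mathscr K_0(B)$ such that either $(z,\iota(L))\in\M_{k+j}$ or $L$ is a singleton contained in $Q(\xi)$. Each $\N_j$ is closed, and all the sets $L$ occurring in it are convex.

We check (\ref{eq:hyp}) for $(\xi,L)\in\N_j$ with $j<q$. If $L$ is a singleton in $Q(\xi)$, take $L'=L$. Otherwise put $L_1=\cl(L\cap\Phi(\xi))$. Then $(z,\iota(L_1))\in\M_{k+j+1}$, so $L_1\ne\emptyset$. If $\dim L_1=e$, the interior of the convex set $L\cap\Phi(\xi)$ is dense in $L_1$, and we take $L'=L_1$. If $\dim L_1<e$, the choice of $K'$ gives a point $p\in L_1\cap Q(\xi)$, and we take $L'=\{p\}$.

\medskip
{\bf Step 2.} {\it A correspondence with closed graph.} For $w=1,2,\dots$, put
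\[
G_w(\xi)=\inte\Phi(\xi)\cup\{p\in B:\dist(p,Q(\xi))<1/w\}.
\]
Let $O_w(\xi)$ and $F_w(\xi)$ be the sets that Lemma \ref{lem:knife} assigns to $(\xi,G_w(\xi))$. Define
\[
\widetilde K(\eta)=\bigcap\Bigl\{\con\bigl(F_w(\xi)\cap F_{w'}(\xi)\bigr):\ \xi\in\Xi,\ w,w'\ge1,\ \eta\in O_w(\xi)\cap O_{w'}(\xi)\Bigr\}.
\]
The sets being intersected are compact and convex. Each is imposed on an open set of points $\eta$, so $\widetilde K$ has a closed graph. Let $(\eta,L)\in\N_0$. As $q=2(e+1)$, Lemma \ref{lem:knife} shows that any $e+1$ of the sets imposed at $\eta$ have a common point in $L$. Helly's theorem, applied to their intersections with $L$, gives
\begin{equation}\label{eq:trans}
\widetilde K(\eta)\cap L\ne\emptyset\qquad\text{for all }(\eta,L)\in\N_0.
\end{equation}

\medskip
{\bf Step 3.} {\it $\Phi$ includes $\widetilde K$.} Let $p\in\widetilde K(\xi)$ and fix $w$. For every $w'$, the point $p$ is a convex combination of $e+1$ points of $F_w(\xi)\cap F_{w'}(\xi)$. These points are within $1/w'$ of $\Phi(\xi)$. Letting $w'\to\infty$ along a subsequence, we see that $p$ is a convex combination, with positive weights, of points of $F_w(\xi)\cap\cl\Phi(\xi)$.

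If one of these points lies in $\inte\Phi(\xi)$, then so does $p$, since $\Phi(\xi)$ is convex. Otherwise, because $F_w(\xi)\subseteq G_w(\xi)$, they all lie within $1/w$ of the convex set $Q(\xi)$, and so does $p$. As $w$ is arbitrary and $Q(\xi)$ is closed, $p\in\inte\Phi(\xi)\cup Q(\xi)\subseteq\Phi(\xi)$.

\medskip
{\bf Step 4.} {\it Conclusion.} Put
\[
K(z)=\con\bigcup_{\iota\in\mathscr A}\iota\bigl(\widetilde K(z,\iota)\bigr).
\]
Before taking convex hulls, the graph is a continuous image of the compact graph of $\widetilde K$. So $K$ has a closed graph. By Step 3 it is included in $\Psi$. Finally, let $(z,L)\in\M_k$ with $\dim L\le e$, and choose $\iota\in\mathscr A$ whose range contains $L$. Then $((z,\iota),\iota^{-1}(L))\in\N_0$, and (\ref{eq:trans}) gives $K(z)\cap L\ne\emptyset$.
\end{proof}

The last lemma is a standard consequence of Schauder's theorem.

\begin{lemma}\label{lem:nerve}
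Let $X$ be a nonempty compact convex subset of a Banach space, and let $h$ be a continuous map from $X$ to a finite simplicial complex. Attach a convex set $C_v\subseteq X$ to each vertex $v$, so that the sets attached to the vertices of any simplex have a common point. Then there are $y\in X$ and a vertex $v$ of the smallest simplex containing $h(y)$ such that $y\in C_v$.
\end{lemma}

\begin{proof}
Send the barycentre of each simplex $\sigma$ to a point common to the sets attached to its vertices. Extend affinely over the barycentric subdivision to obtain a map $f$ into $X$. Each point $x$ of the complex is a convex combination, with positive weights, of the barycentres of a chain $\sigma_0\subseteq\dots\subseteq\sigma_k$, where $\sigma_k$ is the smallest simplex containing $x$. So $f(x)\in C_v$ for any vertex $v$ of $\sigma_0$. Now let $y$ be a fixed point of $f\circ h$.
\end{proof}

\section{Main results}

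\begin{theorem}\label{thm:main}
Let $Z$ be a nonempty compact convex subset of a Banach space, let $Y\subseteq\R^d$ be nonempty, compact and convex, and let $\Psi:Z\to2^Y$ have convex, possibly empty, values. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Psi$ has the continuous inclusion property at every point of $Z$;
\item[\rm(ii)] $\Psi$ includes a Kakutani correspondence defined on $Z$;
\item[\rm(iii)] for every $n$, every $n$-replica of $\Psi$ has an equilibrium;
\item[\rm(iv)] every smooth $(d+1)$-replica of $\Psi$ has an equilibrium; and
\item[\rm(v)] the limit family $\M_{d+1}$ is proper.
\end{itemize}
If these conditions fail, there is $z_0\in Z$ such that, for all $r\ge 0$ and $\varepsilon>0$, some smooth $(d+1)$-replica with $\max_i\|g_i-z_0\|_r<\varepsilon$ has no equilibrium.
\end{theorem}

\begin{proof}
Conditions (i) and (ii) are equivalent by Theorem \ref{thm:HY}. If $K$ is as in (ii), Kakutani's theorem applied to $y\mapsto\prod_iK(g_i(y))$ gives (iii), which implies (iv). Lemma \ref{lem:replica} with $n=d+1$ shows that (iv) implies (v), and it also gives the last assertion. Lemmas \ref{lem:helly} and \ref{lem:selection} show that (v) implies (ii).
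\end{proof}

The theorem identifies the largest class of convex-valued correspondences that admits a collective fixed point theorem and is stable under continuous changes of the argument.

\begin{corollary}
Let $\mathscr C$ be a class of convex-valued correspondences between nonempty compact convex subsets of Euclidean spaces such that:
\begin{itemize}
\item[\rm(a)] $\Psi\circ h\in\mathscr C$ whenever $\Psi\in\mathscr C$ and $h$ is a continuous map from such a set into the domain of $\Psi$; and
\item[\rm(b)] whenever $\Psi_i:Y_1\times\dots\times Y_n\to2^{Y_i}$, $i\in[n]$, belong to $\mathscr C$, there is $y$ with $y_i\in\Psi_i(y)$ for all $i$.
\end{itemize}
Then every member of $\mathscr C$ has the continuous inclusion property at every point. Conversely, the convex-valued correspondences between such sets that have the property at every point form a class satisfying {\rm(a)} and {\rm(b)}.
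\end{corollary}

\begin{proof}
Let $\Psi\in\mathscr C$ and let $g$ be a replica. By (a), each $\Psi\circ g_i$ is in $\mathscr C$, and by (b), $g$ has an equilibrium. Now apply Theorem \ref{thm:main}. The converse follows from Theorem \ref{thm:HY} and Kakutani's theorem, since $K\circ h$ is a Kakutani correspondence whenever $K$ is.
\end{proof}

It also shows that the property can be tested on countable sets.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, $\Psi$ has the continuous inclusion property at every point if and only if, for every countable compact $S\subseteq Z$, it includes a nonempty-valued correspondence on $S$ with closed graph.
\end{corollary}

\begin{proof}
One direction follows from Theorem \ref{thm:HY}. For the other, we claim that for $(z,L)\in\M_k$ and $\delta>0$ there is a countable compact set $S\ni z$, contained in the closed ball of radius $\delta$ about $z$, with the following property: $F(z)\cap L\ne\emptyset$ for every nonempty-valued $F$ on $S$ that has a closed graph and is included in $\Psi$.

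For $k=0$ take $S=\{z\}$. If $(z,L)\in\M_{k+1}$, choose $(z_m,L_m)\in\M_k$ with $\|z_m-z\|<\delta/(2m)$ and $\cl(L_m\cap\Psi(z_m))\to L$. Let $S_m$ work for $(z_m,L_m)$ and the radius $\delta/(2m)$. Then $S=\{z\}\cup\bigcup_mS_m$ is countable and compact. For $F$ as above, any cluster point of a sequence $y_m\in F(z_m)\cap L_m$ lies in $F(z)\cap L$. This proves the claim. The hypothesis now implies that $\M_{d+1}$ is proper.
\end{proof}

We next show that the number of agents in Theorem \ref{thm:main} is optimal.

\begin{theorem}\label{thm:sharp}
For every $d\ge1$ there is a correspondence from $[0,1]$ into a simplex $Y\subseteq\R^d$, with nonempty closed convex values, that has the continuous inclusion property at no point although every $d$-replica has an equilibrium.
\end{theorem}

\begin{proof}
Let $Y$ be a $d$-simplex with barycentric coordinates $\beta_0,\dots,\beta_d$. Partition $[0,1]$ into dense sets $A_0,\dots,A_d,A_*$. Put $\Psi(z)=\{y\in Y:\beta_j(y)=0\}$ for $z\in A_j$, and $\Psi(z)=Y$ for $z\in A_*$. Any $d$ values of $\Psi$ have a common point.

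Suppose that $\Psi$ includes a Kakutani correspondence $K$ on a nonempty open set $O$. For each $j$, the set of $z\in O$ such that $\beta_j<1/(d+1)$ on $K(z)$ is open and dense in $O$. These $d+1$ sets have a common point, which contradicts $\sum_j\beta_j=1$. So the property fails everywhere.

Now suppose that a $d$-replica $g$ has no equilibrium. For $z\in[0,1]^d$ put $X_z=\prod_i\Psi(z_i)$. Then $z$ is outside the compact set $g(X_z)$, so it has an open neighbourhood $U_z$ disjoint from $g(X_z)$. In particular, $g(Y^d)$ misses the dense set $A_*^d$. Triangulate the cube linearly, so finely that the closed star of each vertex $v$ lies in some $U_{z(v)}$. In the interior of each $d$-simplex choose a point of $A_*^d$. Radial projection from these points defines a continuous map $\rho$ from $g(Y^d)$ to the $(d-1)$-skeleton.

Simplices of this skeleton have at most $d$ vertices, so Lemma \ref{lem:nerve} applies to $h=\rho\circ g$ and $C_v=X_{z(v)}$. Let $y$ and $v$ be as in that lemma. A $d$-simplex containing $g(y)$ also contains $h(y)$, and therefore has $v$ as a vertex. Hence $g(y)\in U_{z(v)}$ while $y\in X_{z(v)}$, a contradiction.
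\end{proof}

For infinite-dimensional actions, the limit families give the exact condition.

\begin{theorem}\label{thm:infinite}
Let $Z\subseteq\R^m$ be nonempty, compact and convex, let $Y$ be a nonempty compact convex subset of a Banach space, and let $\Psi:Z\to2^Y$ have closed convex values. Then every replica of $\Psi$ has an equilibrium if and only if every $\M_k$ is proper. For $Z=[0,1]$ and a suitable $Y\subseteq\ell^2$, some such $\Psi$ satisfies these conditions but lacks the continuous inclusion property at $0$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lem:replica} and Remark \ref{rem:down}.

Suppose that every $\M_k$ is proper and that an $n$-replica $g$ has no equilibrium. Apply Lemma \ref{lem:knife} with $\Xi=Z$, $B=Y$, $C=\Psi$, $\N_k=\M_k$ and $q=mn+1$. Each $z\in Z^n$ lies outside the compact set $g(\prod_i\Psi(z_i))$. So there are convex sets $G_i(z)\supseteq\Psi(z_i)$, open in $Y$, and an open neighbourhood $U_z$ of $z$ that misses $g(\prod_iG_i(z))$. Shrink $U_z$ so that $U_z\subseteq\prod_iO(z_i,G_i(z))$.

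The set $Z^n$ is homeomorphic to a simplex of dimension at most $mn$. Triangulate it so that the closed star of each vertex $v$ lies in some $U_{z(v)}$, and put $C_v=\prod_iG_i(z(v))$. A simplex has at most $q$ vertices $v$, and it lies in all the corresponding sets $U_{z(v)}$. By Lemma \ref{lem:knife}, used in each coordinate, the corresponding sets $C_v$ have a common point. Lemma \ref{lem:nerve} with $h=g$ now gives $y\in C_v$ with $g(y)\in U_{z(v)}$, a contradiction.

\medskip
For the example, let $\Delta_p$ be the $p$-simplex, with barycentric coordinates $\beta_{p,0},\dots,\beta_{p,p}$. Let $Y=[0,1]\times\prod_{p\ge1}\Delta_p$, embedded affinely in $\ell^2$, and write $t$ for the first coordinate. Partition each interval $J_p=(1/(p+1),1/p]$ into dense subsets $A_{p,0},\dots,A_{p,p}$. Define
\[
\Psi(0)=\{t=0\},\qquad \Psi(z)=\{(p+1)\beta_{p,j}\le t\}\quad\text{for }z\in A_{p,j}.
\]
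Near any $z>0$, $\Psi$ takes finitely many values. By induction, if $(z,L)\in\M_k$ and $z\in J_p$, then $L$ is an intersection of at most $k$ values taken on $J_p$ or an adjacent interval. Such a set contains the point with $t=1$ whose other components are the barycentres, so it is nonempty. If $p>k$, any point of $Y$ can be moved into $L$ by replacing its components in $\Delta_{p-1},\Delta_p,\Delta_{p+1}$ by suitable vertices. So, for fixed $k$, these sets tend to $Y$ as $z\to0$. It follows by induction that $(0,L)\in\M_k$ implies $L=Y$ or $L=\Psi(0)$. Hence every $\M_k$ is proper.

Suppose that $\Psi$ includes a Kakutani correspondence $K$ near $0$. For large $p$ and all $z\in J_p$ we then have $t<1$ on $K(z)$. So, for each $j$, the set of $z\in J_p$ such that $\beta_{p,j}<1/(p+1)$ on $K(z)$ is open and dense in $J_p$. As in the preceding proof, this is impossible.
\end{proof}

\section{Applications}

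In this section $Y\subseteq\R^d$.

\subsection{Large abstract economies and equilibria}

A \emph{type} is a pair $(A,P)$, where $A:Z\to2^Y$ is a constraint correspondence and $P:Z\times Y\to2^Y$ is a preference correspondence. Thus $P(z,y)$ is the set of actions strictly preferred to $y$ in the environment $z$. We impose no order, convexity, continuity or measurability assumption on $A$ or $P$. The \emph{choice correspondence} of the type is
\[
D(z)=\{y\in A(z):A(z)\cap P(z,y)=\emptyset\}.
\]
Fix an atomless probability space $(T,\mathscr T,\mu)$ of agents.

\begin{definition}
An \emph{abstract economy of type $(A,P)$} consists of a partition of $T$ into measurable groups $T_1,\dots,T_n$ of positive measure and a continuous externality map $g:Y^n\to Z^n$. For a measurable $x:T\to Y$, let $\bar x_i$ be the average of $x$ over $T_i$, and let $\bar x=(\bar x_1,\dots,\bar x_n)$. We call $x$ an \emph{equilibrium} if, for each $i$ and almost all $t\in T_i$,
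\[
x(t)\in A(g_i(\bar x))\quad\text{and}\quad A(g_i(\bar x))\cap P(g_i(\bar x),x(t))=\emptyset.
\]
\end{definition}

These are large abstract economies of the kind considered in \cite{BY}, in which agents affect one another only through group averages.

\begin{theorem}
For any type $(A,P)$ with actions in $Y\subseteq\R^d$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\con D$ has the continuous inclusion property at every point;
\item[\rm(ii)] every abstract economy of type $(A,P)$ has an equilibrium; and
\item[\rm(iii)] every abstract economy of type $(A,P)$ with $d+1$ groups of equal measure and a smooth externality map has an equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to show that an economy has an equilibrium exactly when its externality map, regarded as a replica of $\con D$, has one.

If a convex subset of $\R^d$ contains almost all values of a bounded measurable function, then it contains the average of that function. Indeed, otherwise a hyperplane through the average has the set on one side. Almost all values then lie in this hyperplane, and induction on the dimension gives a contradiction. So if $x$ is an equilibrium, then $\bar x_i\in\con D(g_i(\bar x))$ for every $i$.

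Conversely, let $y_i\in\con D(g_i(y))$ for all $i$. Write $y_i$ as a finite convex combination $\sum_j\lambda_{ij}y_{ij}$ of points $y_{ij}\in D(g_i(y))$. As $\mu$ is atomless, $T_i$ splits into sets $T_{ij}$ of measure $\lambda_{ij}\mu(T_i)$. The function $x$ equal to $y_{ij}$ on $T_{ij}$ has $\bar x=y$ and is an equilibrium.
\end{proof}

Types satisfying (i) are also compatible with one another. If different groups have different types of this kind, Theorem \ref{thm:HY}, Kakutani's theorem and the same splitting give an equilibrium.

\subsection{Games and Nash equilibria}

Let $u:Z\times Y\to\R$ be quasi-concave in its second argument and otherwise arbitrary. Let $B_u(z)$ be the set of maximizers of $u(z,\cdot)$, which is convex and possibly empty.

Given a continuous $g:Y^n\to Z^n$, define a game $\Gamma(u,g)$ with players $0,1,\dots,n$. Player $i\ge1$ chooses $y_i\in Y$ and receives $u(z_i,y_i)$. Player $0$ chooses $z\in Z^n$ and receives $-\sum_i\|z_i-g_i(y)\|^2$. This last payoff is continuous, and concave in $z$.

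\begin{theorem}\label{thm:games}
For $Y\subseteq\R^d$ and $u$ as above, the following are equivalent:
\begin{itemize}
\item[\rm(i)] every game $\Gamma(u,g)$ has a pure strategy Nash equilibrium;
\item[\rm(ii)] every game $\Gamma(u,g)$ with $n=d+1$ and $g$ smooth has a pure strategy Nash equilibrium; and
\item[\rm(iii)] there is a continuous $\tilde u:Z\times Y\to\R$, concave in its second argument, with $B_{\tilde u}(z)\subseteq B_u(z)$ for all $z$.
\end{itemize}
\end{theorem}

\begin{proof}
The unique best reply of player $0$ is $z=g(y)$. So the Nash equilibria of $\Gamma(u,g)$ correspond to the equilibria of the replica $g$ of $B_u$. By Theorem \ref{thm:main}, each of (i) and (ii) holds exactly when $B_u$ includes a Kakutani correspondence $K$ on $Z$. Under (iii), $B_{\tilde u}$ is one.

Conversely, given $K$, we use an inverse of the maximum theorem in the manner of Komiya \cite{Komiya}. If $y\notin K(z)$, there is an affine function $a$ with $|a|\le1$ on $Y$ that is positive at $y$ and negative on $K(z')$ for all $z'$ in an open neighbourhood $O$ of $z$. Countably many of the sets $O\times\{a>0\}$, indexed by positive integers $k$, cover the complement of the graph of $K$. Choose continuous $\varphi_k:Z\to[0,1]$ that are positive exactly on $O_k$, and put
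\[
\tilde u(z,y)=-\sum_k2^{-k}\varphi_k(z)\max\{a_k(y),0\}.
\]
This function is continuous, concave in $y$ and nonpositive, and it vanishes exactly on the graph of $K$. Hence $B_{\tilde u}=K$.
\end{proof}

Consider now a quasi-concave game with finitely many players and compact convex strategy sets in Euclidean spaces. Suppose that each player's payoff satisfies (ii), where $Z$ is the set of strategy profiles of the other players. By (iii), there is a continuous concave game on the same strategy sets all of whose pure equilibria are equilibria of the original game.

\subsection{Asymmetric Bayesian games}

With private information, the copies of an agent can be the types of a single player. Let $u$ and $g$ be as in the preceding subsection, and define a two-player game $\mathscr G(u,g)$ as follows. The state $\omega$ is uniformly distributed on $[n]$. Player $1$ observes $\omega$ and chooses $y\in Y$. Player $2$ observes nothing and chooses $w\in Y^n$. Their payoffs are $u(g_\omega(w),y)$ and $-\|w_\omega-y\|^2$, respectively.

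\begin{corollary}
For $Y\subseteq\R^d$ and $u$ quasi-concave in its second argument, every game $\mathscr G(u,g)$ with $d+1$ states and $g$ smooth has a pure strategy Bayesian Nash equilibrium if and only if $B_u$ has the continuous inclusion property at every point. In that case every game $\mathscr G(u,g)$ has such an equilibrium.
\end{corollary}

\begin{proof}
A strategy of player $1$ is a point $(y_1,\dots,y_n)\in Y^n$, and the unique best reply of player $2$ is $w=(y_1,\dots,y_n)$. Player $1$ replies optimally to $w$ exactly when $y_\omega\in B_u(g_\omega(w))$ for every $\omega$. So the equilibria of the game correspond to those of the replica $g$ of $B_u$, and Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
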